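# Ockham's Razor, Polynomials, and Müntz's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly justifies Ockham's razor by proving that it finds the true theory with the fewest reversals of opinion. His leading example is the inference, from inexact point measurements, of which powers occur in a polynomial law. But does the example satisfy the theorem? If complexity is assessed on the current evidence, as he proposes, and infinitely many exponents are allowed, it does not. No Ockham strategy converges to the truth, and no strategy of any kind is always optimal. If the law is measured on $(0,1]$ and is known to lie strictly between $-1$ and $1$ on $[0,1]$, an always optimal strategy exists exactly when the reciprocals of the allowed positive exponents have a finite sum. Where optimality fails, the best strategies miss it by exactly one retraction. In those cases, moreover, every convergent strategy can be forced to accept and withdraw the same term arbitrarily often. No strategy minimizes such withdrawals, as a function of the number of terms, even up to a constant factor.

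## 1 Introduction

Suppose that $y$ is a polynomial in $x$, that each measurement locates a value of $y$ in an open interval, and that one wants to know which powers of $x$ occur. An attractive picture of the inquiry is that the terms come to light one by one. A small term may escape notice for a long time, but once it has shown itself it is there to stay. The scientist who asserts just the terms seen so far then changes her mind only when anyone would have to.

Kelly (2008) turns that picture into a theorem. When theories correspond to finite sets of permanent *effects*, the strategies that are optimally efficient at every stage are exactly the normal Ockham strategies (his corollary 8). He treats polynomial structure as the case in which every finite set of effects is possible (section 8). He also holds that the effects can be recovered from the raw measurement problem by a general construction (section 16).

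This paper determines how far the theorem can be carried over to the raw problem. The abstract theorem is not in dispute, but the two claims about polynomials fail when the exponents are unrestricted, and no strategy has the efficiency that the theorem describes. The exact boundary is located, with and without a prior bound on the law, and the unavoidable loss is computed. Further lower bounds show what goes wrong even if one retreats to measuring complexity by the number of terms.

## 2 Earlier Accounts

### 2.1 Efficient Convergence

Counting retractions goes back to Putnam (1965). Schulte (1999) and Luo and Schulte (2006) use it to constrain a learner's conjectures. The efficiency theorem is developed in (Kelly 2007, 2008) and extended to randomized strategies by Kelly and Mayo-Wilson (2010a). Later work replaces effects by topological conditions, which a solvable problem need not meet (Kelly, Genin and Lin 2016, Genin and Kelly 2019). So the bare possibility of a problem without an optimal strategy is not the point here. The point is that the theory's standard illustration is such a problem.

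The nearest precedent for the results on withdrawn terms is the causal flipping theorem (Kelly and Mayo-Wilson 2010b), in which an arrow is reversed repeatedly as further variables come into play. The forcing argument in lemma 1, and the argument for the positive half of theorem 3, are Kelly's.

### 2.2 Approximation and Interpolation

Müntz (1914) proved that the constants, together with the powers $x^\mu$ from an increasing sequence of positive exponents, span a dense subspace of $C[0,1]$ exactly when $\sum 1/\mu$ diverges. Clarkson and Erdős (1943) showed that, when the sum converges, the size of a polynomial controls its coefficients. Lemmas 6 and 7 are versions of these classical arguments that are uniform in the set of exponents.

Descartes' rule of signs implies that $2k$ positive points determine a polynomial with $k$ terms. That fact, and estimates related to lemma 4, belong to the theory of sparse interpolation (Borodin and Tiwari 1991). No novelty is claimed for these tools. I know of no earlier statement of the consequences drawn from them below.

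## 3 Diagnosis

Let the truth be $y=x$, and suppose that it has been measured, however precisely, at non-zero points $x_1,\dots,x_m$. The polynomial

$$x-x\prod_{i=1}^m\Big(1-\frac{x}{x_i}\Big)$$

has the same values at those points and has no linear term. So the linear term never shows itself. At every stage some rival explains the data without it, and the rival's terms do not include those of the truth. Kelly's razor allows a theory to be asserted only when its structure is contained in that of every surviving rival. Here it requires silence forever.

The rivals do grow longer as the data accumulate, which is why convergence remains possible. But a scientist who waits a little longer can always dispose of a few more rivals before committing herself. Every moment of commitment is therefore too early.

## 4 Inference of Polynomial Structure

Fix a non-empty set $\Lambda\subseteq N=\{0,1,2,\dots\}$ of allowed exponents. A *structure* is a finite subset of $\Lambda$. Write $S_f$ for the set of exponents that have non-zero coefficients in the real polynomial $f$. Two problems will be treated together.

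In the **free problem**, a *law* is any $f$ with $S_f\subseteq\Lambda$. The *sites* at which it can be measured form a fixed countable set of reals with infinitely many positive members, such as the rationals. The free problem with $\Lambda=N$ is Kelly's example.

In the **bounded problem**, a law must also satisfy $\max_{[0,1]}|f|<1$, and the sites are the rationals in $(0,1]$.

A *datum* is a pair $(x,I)$, where $x$ is a site and $I$ is an open interval. A law $f$ *fits* the datum if $f(x)\in I$. A *stream* for $f$ is an infinite sequence of data that $f$ fits. It *resolves* $x$ if it reports on $x$ infinitely often, with intervals whose lengths tend to zero. A *world* is a stream, for some law, that resolves every site. The order of the sites is part of the world. A world $w$ determines its law, and hence a structure $S_w$.

*Evidence* is a finite sequence $e$ of data that some law fits. It can be extended to a world for any law that fits it. The structures *compatible* with $e$ are:

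$$\Gamma|e=\{S_f: f\text{ is a law that fits }e\}.$$

Adding sufficiently small terms preserves both the fit and the strict bound. Hence every structure that contains a compatible structure is compatible.

A *strategy* $M$ maps evidence to structures or to '?'. It is *convergent* if, in each world $w$, its output is eventually always $S_w$. It *errs* when it outputs a false structure. It *retracts* when its previous output was a structure and its present output is different.

## 5 Complexity, the Razor, and Efficiency

The following definitions are Kelly's, applied to the compatible structures. The *complexity* $c(S,e)$ of $S\in\Gamma|e$ is the greatest number of steps in a strictly increasing chain in $\Gamma|e$ that ends with $S$. Thus:

$$c(S,e)=|S|-\min\{|R|:R\subseteq S,\ R\in\Gamma|e\}.$$

On the empty evidence $()$, complexity is the number of terms. The class $C_e(n)$ consists of the worlds $w$ that extend $e$ and have $c(S_w,e)=n$.

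Chains are the right thing to count by Kelly's own standard. A finite sequence of answers without immediate repetitions is *forcible* given $e$ if each convergent strategy produces it, as a subsequence of its outputs from $e$ onward, in some world extending $e$. Let $\Delta_e$ be the set of these sequences.

**Proposition 1 (forcible sequences)** *$\Delta_e$ consists of the strictly increasing chains in $\Gamma|e$.*

Kelly's general construction of effects presupposes his *Axiom 1*, which says that $\Delta_e$ is eventually constant along each world.

The *Ockham answer* given $e$ is the unique structure of complexity zero, if there is just one. Equivalently, it is the least member of $\Gamma|e$ under inclusion. An *Ockham strategy* outputs only Ockham answers or '?'.

The *cost* of a strategy in a world consists of its number of errors and the sequence of stages at which it retracts. One cost is at most another if it has no more errors and its sequence is termwise at most some subsequence of the other's. The *worst-case cost* over a class of worlds is the least upper bound of these costs, with infinite entries and lengths allowed. Only two consequences of that definition are needed:

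- The worst case of $M'$ is at most that of $M$ if each cost of $M'$ in the class is at most some cost of $M$ in the class.
- The inequality is strict if, in addition, $M$ retracts more often in some world of the class than $M'$ does in any.

A *competitor* of $M$ at $e$ is a strategy that agrees with $M$ before $e$ and converges in all worlds extending $e$. A convergent $M$ is *always optimal* if, for every $e$, its worst-case cost in each $C_e(n)$ is at most that of each competitor at $e$. It is *strongly beaten* at $e$ if some competitor has strictly smaller worst-case cost in every non-empty $C_e(n)$.

## 6 The Weight of a Structure

The capacity of a set of exponents to imitate other laws is measured by its *weight*:

$$\sigma(S)=\begin{cases}|S| & \text{in the free problem;}\\[2pt] \displaystyle\sum_{\mu\in S}\frac1{\mu+1} & \text{in the bounded problem.}\end{cases}$$

Say that $\lambda\in\Lambda$ is *dispensable* if, for all evidence $e$, some member of $\Gamma|e$ omits $\lambda$.

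**Proposition 2 (weight)** *In either problem:*

1. *for each $e$, the inclusion-minimal members of $\Gamma|e$ have bounded weight;*
2. *for each world $w$ and each finite $W$, from some stage onward every compatible structure of weight at most $W$ contains $S_w$;*
3. *if $\sigma(\Lambda)=\infty$, then all but finitely many members of $\Lambda$ are dispensable, and if $\Lambda=N$, then every positive exponent is dispensable.*

## 7 The Dividing Line

**Theorem 3 (dividing line)** *In either problem, the following statements are equivalent:*

1. *$\sigma(\Lambda)<\infty$;*
2. *some Ockham strategy is convergent;*
3. *some strategy is always optimal;*
4. *some convergent strategy is never strongly beaten;*
5. *Axiom 1 holds.*

In the free problem, then, the efficiency argument requires a prior bound on the degree. In the bounded problem it succeeds if the allowed exponents are the squares and fails if they are the primes. The difference is invisible in the initial simplicity order, since in both cases the structures are ordered like the finite subsets of a countably infinite set.

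The negative half of theorem 3 comes from the following lower bound.

**Theorem 4 (every commitment is premature)** *Suppose that a convergent strategy $M$ outputs at $e$ a structure that contains a dispensable exponent and that was not its output at the preceding stage. Then, for every $n$, $M$ retracts at least $n+1$ times after $e$ in some world of $C_e(n)$, and $M$ is strongly beaten at $e$.*

In Kelly's example this applies whenever a strategy adopts any non-constant form of law, however good the evidence for it may be.

## 8 One Extra Retraction

How much of the efficiency theorem can be saved? Define the *frozen razor* $O_e$ on extensions $e'$ of $e$ as follows. It outputs the member of $\Gamma|e'$ that minimizes $c(\cdot,e)$, if there is just one, and '?' otherwise. So it goes on using the complexities that were assigned at $e$.

Let $\rho_M(e,n)$ be the supremum, over $C_e(n)$, of the number of times $M$ retracts after $e$. When the class is non-empty, lemmas 1 and 2 show that the least value a convergent strategy can achieve is $n$, and that following $O_e$ achieves it. Accordingly, define the *excess* of $M$ to be the supremum of $\rho_M(e,n)-n$ over all $e$ and $n$ with $C_e(n)\ne\emptyset$.

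**Theorem 5 (least excess)** *In either problem, the least excess of a convergent strategy is $0$ if $\sigma(\Lambda)<\infty$ and $1$ otherwise.*

One might expect the minimum to be achieved by $F=O_{()}$, which outputs the compatible structure with the fewest terms as soon as that structure is unique. That strategy does retract at most $n$ times on a law with $n$ terms, so Kelly's bound survives as an assessment made before inquiry begins. Assessed later, $F$ does badly.

**Proposition 6 (fewest terms)** *In the free problem with $\Lambda=N$:*

1. *the excess of $F$ is infinite;*
2. *for any structures $S_1,\dots,S_n$ with $|S_j|=j$, there is a world with structure $S_n$ in which $F$ outputs $S_1,\dots,S_n$ in that order.*

For example, the successive theories of $F$ can be pairwise disjoint.

## 9 Withdrawn Terms

Say that a strategy *withdraws* $\lambda$ when it outputs a structure without $\lambda$ and the last structure it output contained $\lambda$. If terms were effects, an Ockham strategy would never do so. Fix $\lambda$, and let $D_M(n)$ be the supremum of the number of withdrawals of $\lambda$ by $M$ over worlds whose laws have at most $n$ terms. This quantity does not depend on how complexity is updated.

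**Theorem 7 (speed-up)** *In either problem, let $\lambda$ be dispensable. Then:*

1. *$D_M(n)\to\infty$ for every convergent $M$;*
2. *for every non-decreasing, unbounded $h:N\to N$, there is a convergent $M$ such that, for all $n$, $D_M(n)\le h(n)$ and $M$ retracts at most $n$ times on laws with $n$ terms.*

So no strategy minimizes withdrawals, even up to a constant factor. The situation recalls Blum's (1967) speed-up theorem, although no question of computability is involved.

The improvements are paid for in measurements. Say that $M$ has *budget* $\varphi$ if, for every law $f$, it converges to $S_f$ on every stream for $f$ that resolves at least $\varphi(|S_f|)$ positive sites. For a non-decreasing $u$ with $u(k)>k$, let $u^*(n)$ be the greatest $j$ such that the $j$-fold iterate $u^j(1)$ is at most $n+1$.

**Theorem 8 (sites against withdrawals)** *Consider the free problem with $\Lambda=N$ and any $\lambda$. Let $\varphi:N\to N$ be such that $\varphi(k)-k$ is non-decreasing and at least $k$. Put*

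$$u(k)=\varphi(k)+1,\qquad v(k)=\varphi(k)-k+2.$$

*Then every strategy with budget $\varphi$ has $D_M(n)\ge u^*(n)$ for all $n$, and some strategy with budget $\varphi$ has $D_M(n)\le v^*(n)$ for all $n$.*

With $Ck$ sites for $k$ terms, where $C\ge3$ is an integer, the best achievable number of withdrawals lies between $\log_C n-O(1)$ and $\log_{C-1}n+O(1)$. With $k^2+k$ sites it is $\log_2\log_2 n+O(1)$. By contrast, $F$ has budget $2k$, and proposition 6 gives $D_F(n)\ge\lfloor n/2\rfloor$. So allowing half again as many sites permits an exponential improvement on the strategy that accepts the uniquely shortest law at once.

## 10 A Word on the General Definition of Complexity

Since Axiom 1 fails in the negative cases, one might hope that the efficiency theorem extends at least to the solvable problems that satisfy it. Kelly's section 16 defines complexity for such problems by the lengths of paths through the distinct limiting values of $\Delta_e$.

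Consider the *term question*, which has the same worlds as before but asks only whether $\lambda\in S_w$. Strategies now output "yes", "no" or '?', and their costs are defined as before.

**Corollary 9 (the term question)** *In either problem, let $\lambda$ be dispensable. Then the term question has a convergent strategy and satisfies Axiom 1. Furthermore:*

1. *under Kelly's general definition of complexity, every convergent strategy is always optimal, and none is Ockham;*
2. *for every convergent strategy there is another whose worst-case number of retractions on laws with at most $n$ terms is finite and, as $n\to\infty$, a vanishing fraction of that of the first.*

With the general definition, therefore, optimality does not imply the razor. If one counts terms instead, nothing is optimal.

## 11 Ockham, Effects, and Patience

The picture of terms coming to light combines two ideas. One is that nature can force a retraction by adding a small term. That holds in all the problems considered here. The other is that the data eventually vouch for each term of the truth. That holds exactly when the allowed exponents are too few to imitate one another, and for bounded laws "too few" means Müntz's condition.

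Where the second idea fails, a preference for short laws still has a defense. It achieves the best initial bound on retractions, and with enough patience it stays within one retraction of the best bound at every later stage. What it cannot promise is that no competitor will ever do better, or that a term once accepted will be kept. No convergent strategy can promise either.

The results concern interval data only, and they leave open the exact constant for linear budgets in theorem 8.

## 12 Bibliography

Blum, M. (1967) "A Machine-Independent Theory of the Complexity of Recursive Functions," *Journal of the ACM* 14: 322-336.

Borodin, A. and Tiwari, P. (1991) "On the Decidability of Sparse Univariate Polynomial Interpolation," *Computational Complexity* 1: 67-90.

Borwein, P. and Erdélyi, T. (1995) *Polynomials and Polynomial Inequalities*, New York: Springer.

Clarkson, J. and Erdős, P. (1943) "Approximation by Polynomials," *Duke Mathematical Journal* 10: 5-11.

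Genin, K. and Kelly, K. (2019) "Theory Choice, Theory Change, and Inductive Truth-Conduciveness," *Studia Logica* 107: 949-989.

Kelly, K. (2007) "Ockham's Razor, Empirical Complexity, and Truth-finding Efficiency," *Theoretical Computer Science* 383: 270-289.

Kelly, K. (2008) "Ockham's Razor, Truth, and Information," in *Philosophy of Information*, P. Adriaans and J. van Benthem, eds., Elsevier. Numbering follows the manuscript of December 10, 2007.

Kelly, K., Genin, K. and Lin, H. (2016) "Realism, Rhetoric, and Reliability," *Synthese* 193: 1191-1223.

Kelly, K. and Mayo-Wilson, C. (2010a) "Ockham Efficiency Theorem for Stochastic Empirical Methods," *Journal of Philosophical Logic* 39: 679-712.

Kelly, K. and Mayo-Wilson, C. (2010b) "Causal Conclusions that Flip Repeatedly and Their Justification," *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*. arXiv:1203.3488.

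Luo, W. and Schulte, O. (2006) "Mind Change Efficient Learning," *Information and Computation* 204: 989-1011.

Macdonald, I. (1995) *Symmetric Functions and Hall Polynomials*, second edition, Oxford: Clarendon Press.

Müntz, C. (1914) "Über den Approximationssatz von Weierstrass," in *Mathematische Abhandlungen Hermann Amandus Schwarz gewidmet*, Berlin: Springer, 303-312.

Putnam, H. (1965) "Trial and Error Predicates and the Solution to a Problem of Mostowski," *Journal of Symbolic Logic* 30: 49-57.

Schulte, O. (1999) "Means-Ends Epistemology," *The British Journal for the Philosophy of Science* 50: 1-31.

von Golitschek, M. (1983) "A Short Proof of Müntz's Theorem," *Journal of Approximation Theory* 39: 394-395.

## 13 Appendix: Proofs and Lemmas

*Descartes' rule* refers to the fact that a non-zero polynomial with at most $m$ terms has fewer than $m$ positive roots. Consequently, any $m$ distinct powers uniquely interpolate any values at $m$ positive sites. In the free problem, therefore, every structure with $m$ terms is compatible with all evidence confined to $m$ positive sites.

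For non-decreasing $\psi:N\to N$ with $\psi(k)\ge k$, define the strategy $M_\psi$ as follows. It outputs $S$ if $S$ is compatible and every compatible structure with at most $\psi(|S|)$ terms contains $S$. If there is no such $S$, it outputs '?'. Such an $S$ is the unique compatible structure with the fewest terms, so $M_\psi$ is well defined. When $\psi(k)=k$, it is $F$.

Lemmas 1 and 4-7 use none of the propositions or theorems. Lemmas 2 and 3 use only proposition 2.

**Proof of proposition 1.** Increasing chains are forcible by lemma 1. Conversely, let a sequence be forcible given $e$. Choose $\psi$ so that $\psi(0)$ exceeds the sizes of all its entries. The strategy $M_\psi$ outputs only compatible structures. By lemma 3, it is convergent and cannot output one entry after another unless the later contains the earlier. So the sequence is a strictly increasing chain in $\Gamma|e$. $\dashv$

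**Proof of proposition 2.** First consider the free problem.

For (1), let $e$ mention $m$ sites, and let $f$ be a law that fits $e$ and has minimal structure. The vectors of values of its monomials at those sites are linearly independent. Otherwise, subtracting a multiple of a dependence would cancel a term without changing the values. So $|S_f|\le m$.

Statement (2) follows from lemma 5.

For (3), let $\lambda>0$, and suppose that $\Lambda$ contains infinitely many exponents of the same parity as $\lambda$. That covers all but finitely many members of an infinite $\Lambda$, and all positive members of $N$. Given $e$, interpolate $x^\lambda$ at the absolute values of the non-zero sites of $e$, using other positive exponents in $\Lambda$ of that parity. The interpolant agrees with $x^\lambda$ at all the sites of $e$. Substitute it for $x^\lambda$ in a law that fits $e$.

Now consider the bounded problem. Take $W$ from lemma 6. Deleting a member of a minimal compatible structure leaves weight less than $W$, so the structure has weight at most $W+1$. That proves (1). If $\sigma(\Lambda)=\infty$, then $\Lambda\setminus\{\lambda\}$ has finite subsets of weight at least $W$, which proves (3).

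Suppose that (2) fails for some $W$ in a world with law $f$. Then there are $\lambda\in S_f$ and laws $g_i$ that omit $\lambda$, have weight at most $W$, and fit longer and longer segments of the world. So $g_i\to f$ at every site. By lemma 7, the $g_i$ are uniformly bounded on the complex disc $|z|<1/(2A)$. By Montel's theorem, a subsequence converges locally uniformly there to an analytic function $g$. Since $g=f$ at the positive rationals in the disc, $g=f$ throughout it. But the Taylor coefficient of $g$ at exponent $\lambda$ is zero, contrary to $\lambda\in S_f$. $\dashv$

**Proof of theorem 3.** Assume (1). By proposition 2.2 with $W=\sigma(\Lambda)$, the compatible structures in a world $w$ are eventually just those containing $S_w$. So (5) holds, by proposition 1. Also, the strategy $O$ that outputs the Ockham answer whenever there is one is convergent, so (2) holds.

For (3), fix $e$, a competitor $M'$ of $O$ at $e$, and $w\in C_e(n)$. From $e$ onward, any structure output by $O$ is also output by $O_e$. Furthermore, $O$ drops a structure only when it becomes incompatible. By lemma 2, $O$ retracts at most $n$ times after $e$ in $w$, and if $n=0$ it makes no error from $e$ onward.

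If $O$ retracts at $e$ itself, the dropped structure is incompatible with $e$. Since $M'$ held the same structure, it must retract it at $e$ or later in every world extending $e$.

For $n=0$, it follows that the cost of $O$ in $w$ is at most that of $M'$ in $w$. For $n>0$, apply lemma 1 to $M'$ and a chain of $n$ steps ending in $S_w$. That yields a world of $C_e(n)$ in which $M'$ errs at least $b$ times. In that world it also retracts $n$ times after stage $b$, in addition to the retractions before $e$ and the one just mentioned, if any. For large $b$, that cost is at least the cost of $O$ in $w$. So $O$ is always optimal. Statement (4) follows from (3), since $C_e(0)$ is never empty.

Now suppose that (1) fails. By proposition 2.3, choose a dispensable $\lambda$ and a world $w$ with $\lambda\in S_w$. The structure $S_w$ is never the least compatible structure, so (2) fails. A convergent strategy outputs $S_w$ for a first time in $w$, so (4) and (3) fail by theorem 4. If $\Delta_e$ were eventually constant along $w$, then so would be $\Gamma|e$, by proposition 1. Some fixed structure omitting $\lambda$ would then remain compatible forever, contrary to proposition 2.2. So (5) fails. $\dashv$

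**Proof of theorem 4.** Let $S=M(e)$ contain the dispensable exponent $\lambda$. By proposition 2.2, the existence of a dispensable exponent implies that $\Lambda$ is infinite.

Among the members of $\Gamma|e$ that omit $\lambda$, choose $R_0$ with the fewest terms. Form $R_0\subset R_1\subset\dots\subset R_n$ by adding one exponent other than $\lambda$ at a time. Every compatible subset of $R_n$ omits $\lambda$ and so has at least $|R_0|$ terms. Hence $c(R_n,e)=n$.

By lemma 1, in some world of $C_e(n)$ the strategy $M$ passes from $S$ through $R_0,\dots,R_n$. Since $S\ne R_0$, it retracts at least $n+1$ times after $e$. If $n>0$, then $n$ of these retractions can be made arbitrarily late while the errors are made arbitrarily numerous.

Let $M'$ agree with $M$ before $e$, output '?' at $e$, and follow $O_e$ afterward. By lemma 2 it is a competitor. Since $M$ newly adopts $S$ at $e$, the two strategies retract at the same stages up to and including $e$. After $e$, the strategy $M'$ retracts at most $n$ times in $C_e(n)$.

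If $n>0$, each cost of $M'$ in $C_e(n)$ is therefore at most one of the costs of $M$ just constructed. If $n=0$, then $M'$ makes no error from $e$ onward, so its cost in each world of the class is at most that of $M$ in the same world. In both cases the additional retraction of $M$ makes the comparison strict. $\dashv$

**Proof of theorem 5.** Excess is non-negative. If $\sigma(\Lambda)<\infty$, the proof of theorem 3 shows that $O$ has excess $0$. Otherwise, proposition 2.3 and theorem 4 show that every convergent strategy has excess at least $1$. It remains to construct a convergent $M$ with excess at most $1$.

Define $M(e)$ recursively.

- If the previous output was a structure, repeat it if it is still compatible, and output '?' if it is not.
- Otherwise, let $e^*$ be the evidence at the most recent retraction, or $()$ if there has been none. Output $S$ if $O_d(e)=S$ for every initial segment $d$ of $e^*$. If there is no such structure, output '?'.

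Each structure that $M$ adopts is output at that stage by $O_{()}$. So, by lemma 2, $M$ retracts at most $|S_w|$ times in a world $w$. After its last retraction, $e^*$ is fixed, and the finitely many strategies $O_d$ all converge to $S_w$. Hence $M$ adopts a structure and keeps it forever. That structure contains $S_w$, by proposition 2.2, and has no more terms than $S_w$, since $O_{()}$ output it. So $M$ is convergent.

Now fix $e$ and $w\in C_e(n)$. From the first retraction after $e$ onward, $e$ is an initial segment of $e^*$. So every subsequent adoption agrees with $O_e$. By lemma 2, at most $n$ further retractions follow. Thus $\rho_M(e,n)\le n+1$. $\dashv$

**Proof of proposition 6.** For (1), fix $m\ge1$ and $2m$ positive sites, and let $U=\{1,\dots,2m\}$. By Descartes' rule, no polynomial with exponents in a proper subset of $U$ takes the value $1$ at all these sites. The value vectors of such polynomials form a finite union of subspaces, which is closed. So there is evidence $e$, consisting of narrow intervals around $1$ at these sites, with which no proper subset of $U$ is compatible. Since $U$ itself is compatible, $c(U,e)=0$.

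Starting from the constant law $1$, add small terms one at a time to obtain the structures $\{0\}\subset\{0,1\}\subset\dots\subset\{0,\dots,m-1\}$. For each law in turn, present shrinking intervals at the same $2m$ sites until $F$ outputs its structure. That eventually happens, by lemma 5. Choose each added term small enough to preserve the fit to the evidence so far.

At the end, $U$ is still compatible. Complete the evidence to a world with structure $U$. Then $\rho_F(e,0)\ge m$, and $m$ was arbitrary.

For (2), fix distinct positive sites $x_1,\dots,x_{n+1}$, and let $e_0=()$. Suppose that $e_{j-1}$ mentions only $x_1,\dots,x_j$. Let $V$ be the span of the powers with exponents in $S_j$. The laws with structure $S_j$ that fit $e_{j-1}$ form a non-empty open subset of $V$. Call $f\in V$ *exceptional* if either:

- (a) it agrees at $x_1,\dots,x_{j+1}$ with a polynomial whose exponents lie in some $R\ne S_j$ with $|R|\le j$; or
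- (b) for some $1\le t\le j$, it agrees at $t$ of those sites with a polynomial having fewer than $t$ terms.

For fixed $R$, condition (a) defines a subspace of $V$. The subspace is proper because, by Descartes' rule, it excludes $x^\mu$ for $\mu\in S_j\setminus R$. For fixed sites and exponents, condition (b) also defines a proper subspace, because members of $V$ take arbitrary values at $t$ sites. Countably many proper subspaces cannot cover a non-empty open set. So some non-exceptional $f_j$ with structure $S_j$ fits $e_{j-1}$.

Continue $e_{j-1}$ with shrinking intervals for $f_j$ at $x_1,\dots,x_{j+1}$. Suppose that $F$ never outputs $S_j$ on the continuation. Then there are laws with at most $j$ terms, and with structures other than $S_j$, that converge to $f_j$ at these sites. Lemma 4 yields (a) if $h=0$, and (b) with $t=j+1-h$ if $h>0$. That is a contradiction, so $F$ outputs $S_j$ at some extension $e_j$ of $e_{j-1}$. Finally, complete $e_n$ to a world for $f_n$. $\dashv$

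**Proof of theorem 7.** For (1), note that any evidence is fitted both by a law with $\lambda$ and by a law without it. Follow a world of the first kind until $M$ outputs its structure. Then follow a world of the second kind, extending the evidence so far, until $M$ outputs its structure. Repeating this $j$ times yields a world with at least $j$ withdrawals. So $D_M$ is unbounded, and it is non-decreasing by definition.

For (2), choose a non-decreasing $\psi$ with $\psi(k)\ge k$ and $h(\psi(k))\ge k$. By lemma 3, $M_\psi$ is convergent and has the required bound on retractions. Suppose that it withdraws $\lambda$ for the $j$th time in a world with at most $n$ terms. Its successive structures increase in size, so the one from which $\lambda$ is withdrawn has at least $j$ terms. By lemma 3, $n>\psi(j)$. Hence $j\le h(n)$. $\dashv$

**Proof of theorem 8.** For the lower bound, fix a sequence of distinct positive sites, and let $k_j=u^j(1)$. Suppose that the evidence so far mentions only the first $\varphi(k_j)$ sites and is fitted by a law $f_j$ with $k_j$ terms, one of which has exponent $\lambda$. For $j=0$, take the empty evidence and $f_0=x^\lambda$.

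Present shrinking intervals for $f_j$ at those sites until $M$ outputs $S_{f_j}$, as its budget requires. By Descartes' rule, some law $g_j$ with exactly $\varphi(k_j)$ terms, none with exponent $\lambda$, fits the resulting evidence. Present shrinking intervals for $g_j$ at the first $\varphi(\varphi(k_j))$ sites until $M$ outputs $S_{g_j}$. By then $M$ has withdrawn $\lambda$ once more.

Let $f_{j+1}=g_j+\varepsilon x^\lambda$, with $\varepsilon\ne0$ small enough to preserve the fit. It has $k_{j+1}$ terms, and $\varphi(k_{j+1})\ge\varphi(\varphi(k_j))$. So the construction can be repeated.

After $j\ge1$ rounds, complete the evidence to a world for $g_{j-1}$. That law has $k_j-1$ terms, and $\lambda$ has been withdrawn at least $j$ times. Hence $D_M(n)\ge u^*(n)$.

For the upper bound, let $\psi(k)=\varphi(k)-k$. By lemma 5, $M_\psi$ has budget $\varphi$. Consider a world with at most $n$ terms, and let $s_i$ be the size of the structure from which $\lambda$ is withdrawn for the $i$th time. Then $s_1\ge1$. By lemma 3, the next structure has at least $\psi(s_i)+1=v(s_i)-1$ terms. That structure omits $\lambda$, so any later one containing $\lambda$ is larger still, and $s_{i+1}\ge v(s_i)$. If there are $j\ge1$ withdrawals, it follows that

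$$n\ge v(s_j)-1\ge v^j(1)-1.$$

So $j\le v^*(n)$. $\dashv$

**Proof of corollary 9.** Answering in accordance with the latest structure output by $M_\psi$ is a convergent strategy. Both answers are compatible with all evidence. So, as in the proof of theorem 7.1, every strategy that converges in the worlds extending $e$ can be led through any alternating sequence of answers, holding each for as long as one likes. Hence $\Delta_e$ is the same for all $e$, and Axiom 1 holds.

For (1), there is just one limiting value of $\Delta_e$, so every world has complexity zero. The two answers are always tied, so an Ockham strategy always outputs '?'. Furthermore, each cost of a convergent strategy is finite. Given any competitor, that cost is therefore exceeded in some world in which the competitor is made to alternate often enough. So every convergent strategy is always optimal.

For (2), let $r(n)$ be the worst-case number of retractions of the given strategy on laws with at most $n$ terms. It is non-decreasing and tends to infinity. Apply theorem 7.2 with $h(n)=\lfloor\sqrt{\min(n,r(n))}\rfloor$, and answer in accordance with the latest structure output. The resulting strategy retracts at most $2h(n)+1$ times. $\dashv$

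**Lemma 1 (forcing a chain)** *Let $M$ converge in all worlds extending $e$, let $S_0\subset\dots\subset S_n$ lie in $\Gamma|e$, and let $b\ge1$. Then in some world extending $e$, with structure $S_n$, the strategy $M$ outputs each $S_i$ in turn at least $b$ consecutive times after $e$.*

**Proof.** Follow a world with structure $S_0$ until $M$ has output $S_0$ at $b$ consecutive stages after $e$. Add the terms in $S_1\setminus S_0$ to the law, with coefficients small enough that the result is a law that fits the evidence so far. Follow a world for the new law, and repeat. $\dashv$

**Lemma 2 (the frozen razor)** *$O_e$ converges in every world extending $e$. Suppose that, from some stage at or after $e$ onward, a strategy adopts a structure only when $O_e$ outputs it, and drops it only when it becomes incompatible. Then, in a world of $C_e(n)$, at most $n$ of the structures so adopted are false, and only false ones are dropped.*

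**Proof.** Let $w\in C_e(n)$. A structure $S$ with $c(S,e)\le n$ results from adding at most $n$ exponents to a minimal member of $\Gamma|e$. Each exponent has weight at most $1$, so such structures have bounded weight, by proposition 2.1. By proposition 2.2, those that remain compatible eventually all contain $S_w$. Proper supersets of $S_w$ have complexity greater than $n$ given $e$. So $O_e$ converges to $S_w$.

When a structure is adopted, every other compatible structure has greater complexity given $e$. So the successive adopted structures have strictly increasing complexity, and the false ones have complexity less than $n$. The true structure never becomes incompatible. $\dashv$

**Lemma 3 (waiting)** *$M_\psi$ is convergent and drops a structure only when it becomes incompatible. In a world $w$, its successive structures strictly increase in size and have at most $|S_w|$ terms, so it retracts at most $|S_w|$ times. If it outputs $S$ and later $S'$, with $S\not\subseteq S'$, then $|S'|>\psi(|S|)$.*

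**Proof.** Since $\sigma(R)\le|R|$, convergence follows from proposition 2.2 with $W=\psi(|S_w|)$. The set of compatible structures only shrinks, so the condition for outputting $S$ persists while $S$ is compatible. The remaining claims hold because $S_w$, and every structure output later, is compatible at the stage when $S$ is output. $\dashv$

**Lemma 4 (limits of sparse laws)** *Let $0<x_1<\dots<x_m$. Let $g_i$ be polynomials with at most $K\le m$ terms whose values at these points converge. Then there are a finite set $R$ and a number $h\le K-|R|$ such that, along a subsequence, $S_{g_i}$ consists of $R$ and $h$ further exponents. Moreover, some polynomial with exponents in $R$ takes the limiting values at $x_1,\dots,x_{m-h}$.*

**Proof.** Pass to a subsequence in which the number of terms is constant and each exponent, taken in order of size, is either constant or tends to infinity. Write $g_i=r_i+p_i$, where $r_i$ has the constant exponents $R$ and $p_i$ has the other $h$. Call the first $m-h$ points *low*, and call the others $y_1,\dots,y_h$. If there are no low points, nothing remains to be proved. By Descartes' rule, the maximum absolute value at the low points is a norm $\|\cdot\|$ on the polynomials with exponents in $R$. If $h=0$, then $r_i$ converges in that norm, as required.

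Suppose that $h>0$. For integers $0\le\mu_1<\dots<\mu_h$,

$$\det\big(y_a^{\mu_b}\big)=(y_1\cdots y_h)^{\mu_1}\,s(y_1,\dots,y_h)\prod_{a<b}(y_b-y_a),$$

where $s$ is a Schur polynomial, which is non-zero and has non-negative coefficients (Macdonald 1995, I.3 and I.5). Let $\ell_a$ be the polynomial with these exponents that is $1$ at $y_a$ and $0$ at the other $y_b$. By Cramer's rule, $\ell_a(x)$ is the determinant with $y_a$ replaced by $x$, divided by the original determinant. Lowering a positive argument does not increase $s$. So, for $0<x<y_1$,

$$|\ell_a(x)|\le\Big(\frac{x}{y_a}\Big)^{\mu_1}\prod_{b\ne a}\frac{|x-y_b|}{|y_a-y_b|}.$$

Apply this to the exponents of $p_i$, the least of which tends to infinity. There are $\varepsilon_i\to0$ such that, at each low point $x$,

$$|p_i(x)|\le\varepsilon_i\max_a|p_i(y_a)|\le\varepsilon_i\,C\,(1+\|r_i\|).$$

The second inequality holds for some constant $C$ because $p_i=g_i-r_i$ and the values of the $g_i$ are bounded. Hence $\|r_i\|\le C'+\varepsilon_iC(1+\|r_i\|)$ for another constant $C'$, so $\|r_i\|$ is bounded. It follows that $p_i\to0$ at the low points. Therefore $r_i$ converges to a polynomial that takes the limiting values there. $\dashv$

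**Lemma 5 (excluding short rivals)** *Let $f$ have $k$ terms, and let a stream for $f$ resolve at least $K+k$ positive sites. Then, from some stage onward, every compatible structure with at most $K$ terms contains $S_f$.*

**Proof.** Otherwise there are laws $g_i$ with at most $K$ terms and with $S_f\not\subseteq S_{g_i}$ that converge to $f$ at $m=K+k$ positive sites. Take $R$, $h$ and a polynomial $r$ as in lemma 4. Then $r-f$ has $m-h$ positive roots and at most $|R|+k\le m-h$ terms. By Descartes' rule, $r=f$. So $S_f\subseteq R\subseteq S_{g_i}$ along a subsequence, which is a contradiction. $\dashv$

**Lemma 6 (heavy structures fit)** *In the bounded problem, for each $e$ there is $W>0$ such that every structure of weight at least $W$ lies in $\Gamma|e$.*

**Proof.** Let the law $f$ fit $e$. Since the sites lie in $(0,1]$, for large $t$ the polynomial $q(x)=f(x)(1-(1-x)^t)$ passes through the intervals of $e$. It also satisfies $\max_{[0,1]}|q|<1$ and has no constant term. Let $d$ bound its degree.

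Von Golitschek's inequality (1983; see also Borwein and Erdélyi 1995, section 4.2) states the following. If $\lambda>0$ and $T$ is a finite set of positive exponents, then the uniform distance on $[0,1]$ from $x^\lambda$ to the span of $\{x^\mu:\mu\in T\}$ is at most $\prod_{\mu\in T}|1-\lambda/\mu|$.

Given a structure $S$, let $T=\{\mu\in S:\mu>d\}$. For $1\le\lambda\le d$, the product is at most

$$\exp\Big(-\sum_{\mu\in T}\frac1\mu\Big)\le\exp\big(d+1-\sigma(S)\big).$$

So, when $\sigma(S)$ is large enough, some polynomial with exponents in $S$ is close enough to $q$ to fit $e$ and to satisfy the strict bound. Hence $S\in\Gamma|e$. $\dashv$

**Lemma 7 (light structures have small coefficients)** *In the bounded problem, for each $W$ there is $A\ge1$ such that every law $g=\sum a_\mu x^\mu$ with $\sigma(S_g)\le W$ satisfies $|a_\lambda|\le A^{\lambda+1}$ for all $\lambda$.*

**Proof.** By the classical distance formula (Borwein and Erdélyi 1995, section 4.2), the $L^2[0,1]$ distance from $x^\lambda$ to the span of a finite set $\{x^\mu:\mu\in T\}$ is

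$$\frac1{\sqrt{2\lambda+1}}\prod_{\mu\in T}\frac{|\lambda-\mu|}{\lambda+\mu+1}.$$

Since $g$ has $L^2$ norm at most $1$,

$$|a_\lambda|\le\sqrt{2\lambda+1}\prod_{\mu\in S_g\setminus\{\lambda\}}\frac{\lambda+\mu+1}{|\lambda-\mu|}.$$

Every factor of this form is at least $1$. So those with $\mu\le2\lambda$ have product at most $(3\lambda+1)!/(\lambda!)^3\le(3\lambda+1)27^\lambda$.

If $\mu>2\lambda$, then $\mu-\lambda\ge(\mu+1)/2$, so the factor is

$$1+\frac{2\lambda+1}{\mu-\lambda}\le\exp\Big(\frac{4\lambda+2}{\mu+1}\Big).$$

Altogether, $|a_\lambda|\le\sqrt{2\lambda+1}\,(3\lambda+1)\,27^\lambda\exp((4\lambda+2)W)$. That is at most $A^{\lambda+1}$ for a suitable $A$ depending only on $W$. $\dashv$
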